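\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\HH}{\mathbb{H}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Controllability of Fractional Hemivariational Inequalities]
{A Short Proof of Approximate Controllability for Fractional Order
Hemivariational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hemivariational inequality; approximate controllability;
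Riemann--Liouville derivative; nonlocal condition; Kakutani fixed point theorem}
\subjclass[2020]{93B05, 34G25, 34A08, 49J40}

\begin{abstract}
We give a short proof of the theorem of Gupta and Dabas that a
Riemann--Liouville hemivariational inequality with a nonlocal initial condition
and a bounded subdifferential is approximately controllable whenever its linear
part is. First, we prove a fixed point lemma for pairs consisting of a selection
and a control. We then apply it to the pairs that already meet the target within
the prescribed error. No controllability Gramian, equicontinuity estimate or
limit in a regularization parameter is needed. The same lemma gives a mild
solution for every control. For unbounded subdifferentials, we show that the
growth condition in their existence theorem is insufficient, and we replace it
by one with an optimal constant. Finally, we treat a fractional heat equation.
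\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan}. They
describe systems whose energy is only locally Lipschitz, so that the force is a
selection of Clarke's generalized gradient \cite{Clarke}. Memory effects lead to
fractional time derivatives \cite{KST}. For the Riemann--Liouville derivative
the initial datum is the value of a fractional integral, and a nonlocal
condition, in the sense of Deng \cite{Deng} and Byszewski \cite{Bys}, ties this
datum to later states.

Approximate controllability of such systems is usually proved by the resolvent
method; see Mahmudov \cite{Mah} and, for Riemann--Liouville inclusions, Liu and
Bin \cite{LB}. One forms the controllability Gramian $\Gamma_0^b$, defines a
feedback through $(aI+\Gamma_0^b)^{-1}$, solves the closed loop problem for each
$a>0$, and lets $a\to0$ by a further compactness argument. Gupta and Dabas
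\cite{GD} apply this method to the following problem.

Let $\HH$ and $\UU$ be real Hilbert spaces, with $\HH$ separable, and let
$J=[0,b]$ and $\frac12<\alpha<1$. Consider
\begin{equation}\label{P}
\begin{cases}
\langle-{}^R\mathrm D^\alpha_{0,t}x(t)+Ax(t)+Bu(t),v\rangle+F^0(t,x(t);v)\ge0,
\quad t\in J,\ v\in\HH,\\
\mathrm I^{1-\alpha}_{0,t}x(t)|_{t=0}=\sum_{k=1}^m c_kx(t_k).
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $\T(t)$ on $\HH$ with
$M:=\sup_{t\ge0}\|\T(t)\|<\infty$, the operator $B:\UU\to\HH$ is linear and
bounded, and $u\in L^2(J,\UU)$. The function $F(t,\cdot)$ is locally Lipschitz,
$c_k\in\mathbb R$, and $0<t_1<\dots<t_m<b$. The main theorem of \cite{GD},
Theorem 4.1 there, states that \eqref{P} inherits approximate controllability
from its linear part when the solution operators are compact and $\partial F$ is
bounded.

We prove this theorem, with no additional hypothesis, as Theorem \ref{main}. The
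idea is to leave the control as an unknown. Fix a target and a tolerance. By
compactness, finitely many controls suffice to compensate every possible value
of the nonlinear term within that tolerance. The pairs (forcing term, control)
that meet the target, with the control in the convex hull of this finite list,
form a weakly compact convex set. One application of the Kakutani--Fan--Glicksberg
theorem finds a solution in that set.

The closest arguments that we know are those of Kumbhakar, Deeksha and Pandey
\cite{KDP} and of Jindal, Arora and Mohan \cite{JAM}, for related inequalities
in Banach spaces. They already apply Glicksberg's theorem to selections instead
of trajectories, and we use that device. They retain the Gramian feedback, the
resolvent criterion for linear controllability, compactness in a space of
continuous functions, and the limit $a\to0$. The proof below needs none of these
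four ingredients. In particular, it uses compactness only at one time $t$ at a
time. In exchange, it gives no formula for the control.

Two other ideas are older. Reducing nonlinear reachability to a family of affine
perturbations by compactness is the approach of Seidman \cite{Sei} and of Naito
and Seidman \cite{NS}, and Step 1 of our main proof is an argument of that kind.
Set-valued fixed point maps that encode a terminal condition were used in finite
dimensions by Tarnove \cite{Tar} and Dauer \cite{Dau}. Our contribution is to
combine these ideas in one fixed point problem on pairs.

The paper \cite{GD} also states an existence theorem (Theorem 3.2 there) for
unbounded $\partial F$. That statement is false as printed, as Example
\ref{counter} shows, and Theorem \ref{exist} is a corrected version. The
controllability theorem is not affected. Its proof here consists of Lemmas
\ref{linear} and \ref{compact}--\ref{pairs} and the two steps in Section
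\ref{control}. No result of \cite{GD} is used.

\section{\textbf{Preliminaries}}

We write $\|\cdot\|_2$ for $L^2$ norms on $J$ and $\rightharpoonup$ for weak
convergence. The space $C_{1-\alpha}(J,\HH)$ consists of the functions
$x:(0,b]\to\HH$ such that $t^{1-\alpha}x(t)$ extends continuously to $J$, with
norm $\sup_t t^{1-\alpha}\|x(t)\|$.

\begin{Def}[\cite{KST}]
The Riemann--Liouville integral of order $1-\alpha$ and derivative of order
$\alpha$ are
\[
\mathrm I^{1-\alpha}_{0,t}x(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}x(s)\,ds,
\qquad
{}^R\mathrm D^\alpha_{0,t}x(t)=\frac d{dt}\,\mathrm I^{1-\alpha}_{0,t}x(t).
\]
\end{Def}

\begin{Def}[\cite{Clarke}]
For a locally Lipschitz $\varphi:\HH\to\mathbb R$, put
\begin{gather*}
\varphi^0(y;v)=\limsup_{\eta\to y,\ \lambda\downarrow0}
\frac{\varphi(\eta+\lambda v)-\varphi(\eta)}{\lambda},\\
\partial\varphi(y)=\{\zeta\in\HH:\langle\zeta,v\rangle\le\varphi^0(y;v)
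\text{ for all }v\in\HH\}.
\end{gather*}
\end{Def}

The function $\varphi^0(\cdot\,;v)$ is upper semicontinuous. The set
$\partial\varphi(y)$ is nonempty, convex, and bounded by any Lipschitz constant
of $\varphi$ near $y$ \cite[Propositions 2.1.1 and 2.1.2]{Clarke}. By the
definition of $\partial F$, problem \eqref{P} can be written as the inclusion
\begin{equation}\label{P2}
\begin{cases}
{}^R\mathrm D^\alpha_{0,t}x(t)\in Ax(t)+Bu(t)+\partial F(t,x(t)),\quad t\in J,\\
\mathrm I^{1-\alpha}_{0,t}x(t)|_{t=0}=\sum_{k=1}^m c_kx(t_k).
\end{cases}
\end{equation}
For $x:(0,b]\to\HH$ we consider the convex set of selections
\[
S(x)=\{f\in L^1(J,\HH):f(t)\in\partial F(t,x(t))\text{ for a.e. }t\}.
\]

Let $\xi_\alpha$ be the Wright probability density on $(0,\infty)$, which
satisfies $\alpha\int_0^\infty\theta\xi_\alpha(\theta)\,d\theta=1/\Gamma(\alpha)$
(see \cite{ZJ}). Put
\[
\T_\alpha(t)=\alpha\int_0^\infty\theta\xi_\alpha(\theta)\T(t^\alpha\theta)\,d\theta,
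\qquad \K(t)=t^{\alpha-1}\T_\alpha(t).
\]
Then $\|\T_\alpha(t)\|\le M/\Gamma(\alpha)$ and $\T_\alpha(0)=I/\Gamma(\alpha)$,
and $\T_\alpha$ is strongly continuous by dominated convergence. Since
$\alpha>\frac12$,
\[
\mu:=\Big(\int_0^b\|\K(s)\|^2\,ds\Big)^{1/2}<\infty .
\]
As in \cite{GD}, the following condition is in force throughout.

\begin{Ass}\label{ass1}
$\sum_{k=1}^m|c_k|t_k^{\alpha-1}<\Gamma(\alpha)/M$.
\end{Ass}

It makes $\mathcal O=\big(I-\sum_kc_k\K(t_k)\big)^{-1}$ a bounded operator. For
$h\in L^2(J,\HH)$ define
\begin{equation}\label{G}
\V_th=\int_0^t\K(s)h(t-s)\,ds,\qquad
z_h=\mathcal O\sum_{k=1}^mc_k\V_{t_k}h,\qquad
\G_th=\K(t)z_h+\V_th,
\end{equation}
and let $\G h$ be the function $t\mapsto\G_th$ on $(0,b]$. In the Green function
notation of \cite{GD}, $\G_th=\int_0^bG(t,s)h(s)\,ds$.

\begin{Def}\label{mild}
A function $x\in C_{1-\alpha}(J,\HH)$ is a \emph{mild solution} of \eqref{P2},
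and of \eqref{P}, for the control $u$ if it satisfies the nonlocal condition and
$x=\G(f+Bu)$ for some $f\in S(x)\cap L^2(J,\HH)$.
\end{Def}

In \cite{GD} the selection is only asked to be integrable. This makes no
difference, since each of the growth conditions below forces
$S(x)\subset L^2(J,\HH)$.

\begin{lem}\label{linear}
The operator $\G:L^2(J,\HH)\to C_{1-\alpha}(J,\HH)$ is bounded, and every $\G h$
satisfies the nonlocal condition in \eqref{P2}.
\end{lem}

\begin{proof}
Extend $h$ by zero to $\mathbb R$. The Cauchy--Schwarz inequality gives
\[
\|\V_th\|\le\mu\|h\|_2,\qquad
\|\V_th-\V_{t'}h\|\le\mu\|h(t-\cdot)-h(t'-\cdot)\|_{L^2(\mathbb R)} .
\]
Translations are continuous in $L^2$, so
$y(t):=t^{1-\alpha}\G_th=\T_\alpha(t)z_h+t^{1-\alpha}\V_th$ is continuous on $J$
and bounded by a constant times $\|h\|_2$. As $t\to0$,
\[
\mathrm I^{1-\alpha}_{0,t}(\G h)(t)
=\frac1{\Gamma(1-\alpha)}\int_0^1(1-\sigma)^{-\alpha}\sigma^{\alpha-1}y(t\sigma)\,d\sigma
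\longrightarrow\Gamma(\alpha)y(0)=z_h .
\]
Finally, $\sum_kc_k\G_{t_k}h=\sum_kc_k\K(t_k)z_h+\mathcal O^{-1}z_h=z_h$.
\end{proof}

We denote the norm of this operator by $\kappa$.

\begin{Def}
System \eqref{P2} is \emph{approximately controllable} on $J$ if the values
$x(b)$, where $x$ runs over the mild solutions for all controls
$u\in L^2(J,\UU)$, are dense in $\HH$.
\end{Def}

The \emph{linear system} is \eqref{P2} with $F=0$. It is approximately
controllable exactly when $\{\G_bBu:u\in L^2(J,\UU)\}$ is dense in $\HH$.

\section{\textbf{Existence of Mild Solution}}

We use the following classical form of Kakutani's theorem.

\begin{theorem}[Fan \cite{Fan}, Glicksberg \cite{Gli}]\label{KFG}
Let $D$ be a nonempty compact convex subset of a Hausdorff locally convex space.
If $\Phi:D\to2^D$ has nonempty convex values and a closed graph, then
$p\in\Phi(p)$ for some $p\in D$.
\end{theorem}

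\begin{Ass}
We refer to the following hypotheses, labelled as in \cite{GD}.
\begin{enumerate}
\item[(H1)] $\T_\alpha(t)$ is compact for $t>0$.
\item[(H2)] $F(\cdot,y)$ is measurable for each $y\in\HH$.
\item[(H3)] $F(t,\cdot)$ is locally Lipschitz for a.e. $t$.
\item[(H4)] $S(x)\ne\emptyset$ for each $x\in C_{1-\alpha}(J,\HH)$.
\item[(H5)] There are $P\in L^2(J,\mathbb R^+)$ and a nondecreasing
$\psi:\mathbb R^+\to\mathbb R^+$ such that
$\|\zeta\|\le P(t)\psi(t^{1-\alpha}\|y\|)$ whenever $\zeta\in\partial F(t,y)$,
and $\rho:=\|P\|_2\liminf_{r\to\infty}\psi(r)/r$ is finite.
\item[(H5$'$)] There is $L>0$ such that $\|\zeta\|\le L$ whenever
$\zeta\in\partial F(t,y)$.
\end{enumerate}
\end{Ass}

In \cite{GD} the argument of $\psi$ is an unspecified norm, which is used in the
proof as the weighted norm, and (H5) includes the requirement $\rho<1$. We
return to this requirement in Example \ref{counter}.

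\begin{lem}\label{compact}
Under {\rm(H1)}, the operator $\G_t:L^2(J,\HH)\to\HH$ is compact for each
$t\in(0,b]$.
\end{lem}

\begin{proof}
Let $\Pi_n$ be finite rank orthogonal projections converging strongly to $I$.
For $s>0$ the operator $\K(s)$ is compact, so $\|(I-\Pi_n)\K(s)\|\to0$. By the
Cauchy--Schwarz inequality and dominated convergence,
\[
\|\V_t-\Pi_n\V_t\|^2\le\int_0^b\|(I-\Pi_n)\K(s)\|^2\,ds\longrightarrow0 .
\]
Hence every $\V_t$ is compact, and by \eqref{G} so is $\G_t$.
\end{proof}

The next lemma is a case of the standard convergence theorem for differential
inclusions \cite[Section 1.4]{AC}. We include its proof.

\begin{lem}\label{closed}
Assume {\rm(H3)}. If $x_n(t)\to x(t)$ for a.e. $t$, $g_n\in S(x_n)$, and
$g_n\rightharpoonup g$ in $L^2(J,\HH)$, then $g\in S(x)$.
\end{lem}

\begin{proof}
By Mazur's lemma there are $\tilde g_n\in\conv\{g_j:j\ge n\}$ converging to $g$
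in $L^2$, hence almost everywhere along a subsequence. Therefore, for $t$ outside
one null set and for all $v\in\HH$,
\[
\langle g(t),v\rangle\le\limsup_{j}\langle g_j(t),v\rangle
\le\limsup_{j}F^0(t,x_j(t);v)\le F^0(t,x(t);v).\qedhere
\]
\end{proof}

Both of our theorems come from the following lemma, with different choices of
the set $D$.

\begin{lem}\label{pairs}
Assume {\rm(H1)} and {\rm(H3)}. Let $E$ be a finite dimensional subspace of
$L^2(J,\UU)$, and let $D\subset L^2(J,\HH)\times E$ be nonempty, bounded, closed
and convex. Suppose that
\[
\Phi(f,u):=\{(g,w)\in D:\ g\in S(\G(f+Bu))\}
\]
is nonempty for every $(f,u)\in D$. Then there is $(f,u)\in D$ such that
$\G(f+Bu)$ is a mild solution for the control $u$.
\end{lem}

\begin{proof}
The Hilbert space $L^2(J,\HH)\times E$ is separable, so $D$ is compact and
metrizable in the weak topology. The values of $\Phi$ are convex. To see that
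the graph is closed, let $(f_n,u_n)\rightharpoonup(f,u)$ and
$(g_n,w_n)\rightharpoonup(g,w)$ in $D$, with $(g_n,w_n)\in\Phi(f_n,u_n)$. By Lemma
\ref{compact}, $\G_t(f_n+Bu_n)\to\G_t(f+Bu)$ for each $t\in(0,b]$. Lemma
\ref{closed} then gives $(g,w)\in\Phi(f,u)$.

Theorem \ref{KFG} provides $(f,u)\in D$ with $f\in S(\G(f+Bu))$. By Lemma
\ref{linear}, $\G(f+Bu)$ is a mild solution.
\end{proof}

\begin{theorem}\label{exist}
Assume {\rm(H1)--(H4)}, and either {\rm(H5$'$)} or {\rm(H5)} with $\kappa\rho<1$.
Then \eqref{P2} has a mild solution for every $u\in L^2(J,\UU)$.
\end{theorem}

\begin{proof}
Condition (H5$'$) is the case $P\equiv L$, $\psi\equiv1$, $\rho=0$ of (H5). Since
$\kappa\rho<1$, there is $r>0$ with $\kappa(\psi(r)\|P\|_2+\|Bu\|_2)\le r$. Take
\[
D=\{f:\|f\|_2\le\psi(r)\|P\|_2\}\times\{u\}.
\]
If $(f,u)\in D$, then $x=\G(f+Bu)$ has norm at most $r$ in $C_{1-\alpha}(J,\HH)$.
By (H4) there is $g\in S(x)$, and $\|g(t)\|\le P(t)\psi(r)$ a.e. by (H5). Thus
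$(g,u)\in\Phi(f,u)$, and Lemma \ref{pairs} applies.
\end{proof}

Theorem 3.2 of \cite{GD} has $\rho<1$ in place of $\kappa\rho<1$. The factor
$\kappa$ is lost at the end of Step 2 of its proof, and it cannot be omitted.

\begin{Ex}\label{counter}
Take $\HH=\UU=\mathbb R$, $A=B=0$, $b=m=1$, $t_1=\frac12$ and
$c_1=q\Gamma(\alpha)t_1^{1-\alpha}$ with $0<q<1$. Assumption \ref{ass1} holds,
and \eqref{G} becomes
\[
t^{1-\alpha}\G_th=\int_0^1k(s)h(s)\,ds+t^{1-\alpha}\V_th,\qquad
k(s)=\frac{c_1(t_1-s)^{\alpha-1}}{(1-q)\Gamma(\alpha)^2}\,\mathbf 1_{[0,t_1)}(s).
\]
Put $P=k/\|k\|_2^2$ and $F(t,y)=P(t)\big(y+\frac12t^{1-\alpha}y|y|\big)$, so that
$\partial F(t,y)=\{P(t)(1+t^{1-\alpha}|y|)\}$. Then (H1)--(H5) hold with
$\psi(r)=1+r$ and $\rho=1/\|k\|_2$. Since $t\le1$, the bound in (H5) also holds
without the weight $t^{1-\alpha}$.

Suppose that $x=\G f$ is a mild solution. Then $f\ge0$, so $\V_tf\ge0$ and
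$t^{1-\alpha}x(t)\ge\omega:=\int_0^1kf\,ds$. It follows that $f\ge(1+\omega)P$,
whence
\[
\omega\ge(1+\omega)\int_0^1kP\,ds=1+\omega,
\]
which is impossible. So no control admits a mild solution.

As $q\to1$ we have $\|k\|_2\to\infty$, so $\rho\to0$. Moreover
$\kappa\le\|k\|_2+\mu$, so $\kappa\rho\le1+\mu\rho\to1$. Hence no fixed bound on
$\rho$ alone guarantees existence, and the constant $1$ in the condition
$\kappa\rho<1$ cannot be increased.
\end{Ex}

\section{\textbf{Approximate Controllability Results}}\label{control}

We now prove \cite[Theorem 4.1]{GD}. The hypotheses (H2) and (H5), which are
also assumed there, are not needed.

\begin{theorem}\label{main}
Assume {\rm(H1)}, {\rm(H3)}, {\rm(H4)} and {\rm(H5$'$)}. If the linear system is
approximately controllable on $J$, then so is \eqref{P2}, and hence \eqref{P}.
\end{theorem}

\begin{proof}
Fix $x_1\in\HH$ and $\varepsilon>0$, and let
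$Q=\{g\in L^2(J,\HH):\|g\|_2\le L\sqrt b\}$. By (H4) and (H5$'$),
\begin{equation}\label{sel}
\emptyset\ne S(x)\subset Q\qquad\text{for every }x\in C_{1-\alpha}(J,\HH).
\end{equation}

\textbf{Step 1:} \emph{Finitely many controls compensate all of $Q$.}
The open balls of radius $\varepsilon$ centred at the points $\G_bBu$ cover
$\HH$, because these points are dense. The set $x_1-\G_b(Q)$ is relatively
compact by Lemma \ref{compact}, so finitely many of the balls cover it. Thus
there are controls $u_1,\dots,u_N$ such that
\begin{equation}\label{net}
\text{for each }g\in Q\text{ there is }j\text{ with }
\|\G_b(g+Bu_j)-x_1\|\le\varepsilon .
\end{equation}

\textbf{Step 2:} \emph{One of the pairs that meet the target is a solution.}
The set
\[
D=\big\{(f,u)\in Q\times\conv\{u_1,\dots,u_N\}:\
\|\G_b(f+Bu)-x_1\|\le\varepsilon\big\}
\]
is bounded, closed and convex, and it is nonempty by \eqref{net}. Given
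$(f,u)\in D$, use \eqref{sel} to choose $g\in S(\G(f+Bu))\subset Q$. By
\eqref{net}, $(g,u_j)\in D$ for some $j$, so $\Phi(f,u)\ne\emptyset$. Lemma
\ref{pairs} yields $(f,u)\in D$ such that $x=\G(f+Bu)$ is a mild solution for the
control $u$. By the definition of $D$, $\|x(b)-x_1\|\le\varepsilon$.
\end{proof}

\begin{Rem}
Let $\mathcal U\subset L^2(J,\UU)$ be any convex set such that
$\{\G_bBu:u\in\mathcal U\}$ is dense in $\HH$. Choosing $u_1,\dots,u_N$ in
$\mathcal U$ shows that \eqref{P2} is approximately controllable with controls in
$\mathcal U$. In particular, the controls in Theorem \ref{main} may be taken to
be step functions, or to be smooth.
\end{Rem}

\section{\textbf{Application}}

\begin{Ex}
We take the heat operator and scalar control of \cite[Section 5]{GD}, with a
specific nonconvex potential. Let $\alpha=\frac34$, $\HH=L^2(0,\pi)$ and
$\UU=\mathbb R$. Let $A=\partial_y^2$ with Dirichlet conditions, so that $M=1$ and
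$Ae_n=-n^2e_n$ for $e_n(y)=\sqrt{2/\pi}\sin ny$. Let the $c_k$ satisfy Assumption
\ref{ass1}, and put
\[
Bu=u\beta,\qquad F(t,x)=\int_0^\pi\min\{|x(y)|,1\}\,dy,
\]
where $\beta\in\HH$ and $\langle\beta,e_n\rangle\ne0$ for all $n$.

We have $\T_\alpha(t)e_n=\tau_n(t)e_n$, where
\[
\tau_n(t)=\alpha\int_0^\infty\theta\xi_\alpha(\theta)e^{-n^2t^\alpha\theta}\,d\theta .
\]
For $t>0$ these numbers tend to $0$ as $n\to\infty$, which gives (H1). The
function $F$ is independent of $t$ and $\sqrt\pi$-Lipschitz, which gives (H2),
(H3) and (H5$'$). For (H4), approximate $x\in C_{1-\alpha}(J,\HH)$ pointwise on
$(0,b]$ by step functions $x_n$, and choose step functions $g_n\in S(x_n)$. These
are bounded by $\sqrt\pi$, and a weak subsequential limit belongs to $S(x)$ by
Lemma \ref{closed}.

It remains to check the linear system. Let $v$ be orthogonal to every $\G_bBu$.
The sequence $a_n=\langle\beta,e_n\rangle\langle v,e_n\rangle$ is absolutely
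summable. Controls that vanish on $[0,t_m]$ have $z_{Bu}=0$, and testing with
them gives
\[
\sum_na_n\tau_n(s)=0\qquad\text{for }0<s<b-t_m .
\]
The left side is the value at $\zeta=s^\alpha$ of a function holomorphic in
$\operatorname{Re}\zeta>0$, so it vanishes for all $s>0$. The standard identity
$\int_0^\infty e^{-\lambda s}s^{\alpha-1}\tau_n(s)\,ds=(\lambda^\alpha+n^2)^{-1}$
(see \cite{ZJ}) now gives $\sum_na_n/(\zeta+n^2)=0$ for all $\zeta>0$. This series
is meromorphic in $\mathbb C$, with residue $a_n$ at $-n^2$. Hence all $a_n$
vanish, and $v=0$.

By Theorems \ref{exist} and \ref{main}, the system has a mild solution for every
control and is approximately controllable on $J$.
\end{Ex}

\section{\textbf{Conclusion}}

Existence and approximate controllability for \eqref{P} follow from one fixed
point lemma on pairs of a selection and a control. Freezing the control gives
existence, and imposing the terminal inequality gives controllability. Apart
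from the formula for mild solutions, the fractional structure enters the fixed
point argument only through the facts that $\K(s)$ is compact and $\|\K(\cdot)\|$
is square integrable.

\end{document}
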